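\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Ng}{\mathcal{N}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}
\title{A Cube-Root Threshold for Improving Distributed Join-the-Idle-Queue Without Additional Messages}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In distributed Join-the-Idle-Queue (JIQ), a server that becomes idle reports to one random scheduler. We ask how much delay a better choice of scheduler can save. We use the Markovian model of Wang, Feng and Cheng, with $r$ servers per scheduler, load $\lambda$, and on average $\Delta=r(1-\lambda)$ idle servers per scheduler. For large $\Delta$ and $\lambda$ near $1$, their mean-field formula gives a mean waiting time of $(1+o(1))/\Delta$. The answer changes at $\Delta\asymp r^{1/3}$. If $1\ll\Delta\ll r^{1/3}$, every rule in which the server reports at once to one scheduler, without querying first, has mean waiting time at least $(1-o(1))/\Delta$. This holds even if every task carries the entire history of the system. If $\lambda\ge1/2$ and $\Delta\ge Cr^{1/3}$, one bit per task lowers the large-system mean waiting time to $O(\Delta^{-1}e^{-c\sqrt{\Delta^3/r}})$. The order of this exponent is optimal among rules that choose, using information delivered with a server's last task, between the sender of that task and a random scheduler.
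\end{abstract}

\section{INTRODUCTION}

\subsection{Motivation}

Large cloud services spread their incoming tasks over many schedulers, none of which can afford to track all the servers. Distributed Join-the-Idle-Queue (JIQ) \cite{Lu11} is designed for this setting. Each scheduler keeps a list of idle servers, called an I-queue, and a server that runs out of work joins one of these lists. A task can be delayed only if it reaches a scheduler whose list is empty.

Wang, Feng and Cheng \cite{WFC} computed the mean-field delay of JIQ with delete requests. They also introduced JIQ-Po$d$, in which a scheduler with an empty I-queue probes $d$ servers. With $r$ servers per scheduler and load $\lambda$, an I-queue holds on average
\[
\Delta=r(1-\lambda)
\]
servers. When $\Delta$ is large and $\lambda\ge 1/2$, their formulas give a mean waiting time of order $1/\Delta$ for every fixed $d$. The decay is slow because the idle servers are spread unevenly: a fraction of order $1/\Delta$ of the I-queues are empty.

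The known remedies for these fluctuations cost messages. An idle server may query several schedulers before it joins one \cite{Lu11}, or schedulers may pass idle servers among themselves \cite{BBL}. There is also a channel that costs no messages. Every task travels from a scheduler to a server, and it can carry advice on where the server should report next. This paper studies what that channel is worth.

\subsection{Contributions}

Our first contribution is a lower bound. If $\Delta\to\infty$ and $\Delta^3/r\to0$, no use of piggybacked information brings the mean waiting time below $(1-o(1))/\Delta$. This is the value in \cite{WFC}, including the leading constant. The bound allows unlimited memory, omniscient schedulers and any number of schedulers. It even allows a bounded rate of extra status messages to each server.

Our second contribution is a rule, JIQ-Return, which shows that the range of the lower bound is sharp. It adds one bit to each task, asking the server to come back if it finishes quickly. For $\lambda\ge1/2$ and $\Delta^3/r$ above a constant, its large-system mean waiting time is $O(\Delta^{-1}e^{-c\sqrt{\Delta^3/r}})$. We also show that the order of the exponent cannot be improved by any rule that uses the last task's information to choose between returning and joining at random.

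These bounds are proved for the stochastic system itself, with no mean-field assumption.

\subsection{Related Work}

Lu et al.\ \cite{Lu11} proposed JIQ, both with uniform joining and with queries before joining (JIQ-SQ($d$)). Mitzenmacher \cite{Mit16} derived fluid equations for these and other variants. The closest work is \cite{WFC}, whose model we use and whose formula is our benchmark. These papers evaluate particular joining rules, whereas we bound a whole class of them.

For a fixed number of equally loaded schedulers and a fixed load, Stolyar \cite{Sto17} proved that waiting vanishes as the system grows. Van der Boor, Borst and van Leeuwaarden \cite{BBL} showed that this fails for unequal loads, and restored it by static non-uniform joining or by token exchange. Our loads are equal, so the imbalance to be corrected comes only from random fluctuations.

Gamarnik, Tsitsiklis and Zubeldia \cite{GTZ} proved a delay lower bound for one symmetric dispatcher with limited memory and message rate. Our bound comes instead from the age of the servers' information. Stale information at the dispatchers is studied in \cite{Mit00,LSQ}. Another way to avoid messages is to give each scheduler its own $r$ servers. Even with a shared queue in each pool, this gives waiting time $o(1/\Delta)$ only when $\Delta\gg r^{1/2}$ \cite{HW}. JIQ-Return needs only $\Delta\gg r^{1/3}$.

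We borrow three proof ideas. The convexity step in our first lower bound is the one behind Rolski's proof of Ross's conjecture \cite{Rol}. The passage from balanced I-queues to delay follows the drift method of Eryilmaz and Srikant \cite{ES}. The use of a steep potential centered at the average follows Peres, Talwar and Wieder \cite{PTW}.

\subsection{Organization of the Paper}

Section~\ref{sec:model} defines the model and the rules and summarizes the results. Section~\ref{sec:analysis} states and proves the theorems, with three calculations deferred to the Appendix. Section~\ref{sec:concl} discusses what remains open.

\section{System Model and Main Results}\label{sec:model}

\subsection{The Distributed JIQ-Po$d$ System}

There are $N$ servers and $M$ schedulers, with $r=N/M$. An integer $d\ge1$ is fixed throughout, and $d=1$ is plain JIQ. Messages are instantaneous. Initially every server is idle and belongs to one I-queue.

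\begin{itemize}
\item \emph{Tasks}: Each scheduler receives an independent Poisson stream of rate $\lambda r$, where $0<\lambda<1$.
\item \emph{Schedulers}: A scheduler with a non-empty I-queue sends an arriving task to a random member of that I-queue. Otherwise the task is a \emph{miss}. The scheduler then samples $d$ servers uniformly with replacement and uses a least loaded one, breaking ties uniformly.
\item \emph{Servers}: Each server works in FIFO order and has an independent Poisson clock of rate $1$. A ring completes the task in service, if there is one. A server that becomes idle immediately joins one I-queue. It leaves that I-queue on receiving a task, by a delete request if the task is a miss.
\end{itemize}

Let $P$ be the long-run fraction of tasks that are sent to a busy server, and let $W$ be the mean waiting time before service. Formally, we take the expected number of such tasks, or the expected total wait, among the arrivals in $[0,H]$. We divide by $\lambda NH$ and take the lower limit as $H\to\infty$. The mean response time is $1+W$. Since service times are exponential, $W\ge P$.

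\subsection{Joining Rules}

The only design freedom we consider is which I-queue a server joins. In \cite{WFC} this choice is uniform.

In a general \emph{joining rule}, each server holds a \emph{plan}, which assigns to every future time a probability distribution on the schedulers. When a ring empties the server, it draws a scheduler from the distribution that its plan assigns to that time. It uses the plan held just before the ring, and an independent random number attached to the ring. A plan may be \emph{rewritten} at any stopping time, as an arbitrary function of the history of the whole system and of a shared random seed. The rule has \emph{update rate} $\nu$ if the expected number of rewrites in $[0,H]$ is at most $\nu NH+o(H)$.

Two classes are of particular interest.
\begin{itemize}
\item \emph{Piggyback rules} rewrite a server's plan only when that server receives a task, is probed, or completes a task. They have update rate $d+1$. They cover every way of basing the choice on a clock, the server's own history, and data attached to existing messages.
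\item \emph{Return-or-random rules} rewrite a plan only when the server receives a task. Every distribution in the new plan is a mixture of the uniform distribution and the point mass at the sender of that task.
\end{itemize}

\begin{remark}
JIQ-SQ($d$) is not a joining rule in this sense, because its queries are triggered by the ring itself. Token exchange is also excluded. Both require additional messages.
\end{remark}

\subsection{The JIQ-Return Algorithm}

The algorithm uses the function and the parameter
\[
\pi(y)=\frac{\Delta}{\Delta+y},\qquad T=\kappa\sqrt{\Delta/r},
\]
where $\kappa\in(0,1)$ is a small constant depending only on $d$. Thus it is tuned to $r$ and $\lambda$.

{\bf Schedulers under JIQ-Return.} When a task finds $X\ge1$ servers in the I-queue, the scheduler sets one bit on the task with probability $\pi(X)$.

{\bf Servers under JIQ-Return.} A server that receives a task with the bit set becomes \emph{reserved} for the sender. The reservation lapses after an exponential time of rate $1/T-1$, or when the server receives another task. A server that finishes its task while reserved joins the sender's I-queue, which ends the reservation. All other joins are uniform.

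JIQ-Return is a return-or-random rule. The schedulers keep no record of their reservations.

\subsection{Main Results}

Write
\[
\Gamma=\sqrt{\Delta^3/r}.
\]
Table~\ref{tab} summarizes the results. In its last column, $N\to\infty$ first with $r$ and $\lambda$ fixed.

\begin{table}[h]
\centering
\caption{Mean waiting time as $\Delta\to\infty$, for fixed $d$ and $\lambda\ge1/2$.}\label{tab}
\begin{tabular}{lcc}
\toprule
 & $\Delta\ll r^{1/3}$ & $\Delta\gg r^{1/3}$\\
\midrule
Uniform joining (mean-field value from \cite{WFC}) & $(1+o(1))/\Delta$ & $\Theta(1/\Delta)$\\
Best piggyback rule & $\ge(1-o(1))/\Delta$ & $\le e^{-\Omega(\Gamma)}/\Delta$\\
Best return-or-random rule & $\ge(1-o(1))/\Delta$ & $e^{-\Theta(\Gamma)}/\Delta$\\
\bottomrule
\end{tabular}
\end{table}

The cube root has a simple explanation. An I-queue gains and loses servers at rate about $r$, so its length moves by $\Delta$ in time about $\Delta^2/r$. Older advice is useless. Since service takes time of order $1$, only a fraction $\Delta^2/r$ of the joins are made on advice that is fresh enough. To keep the I-queues from emptying, a rule must steer a fraction $1/\Delta$ of the joins. The two fractions meet at $\Delta^3=r$, that is, at $1-\lambda=r^{-2/3}$.

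Above the threshold the gain is large. For example, at $1-\lambda=r^{-1/2}$ the benchmark is about $r^{-1/2}$, while JIQ-Return achieves $\exp(-\Theta(r^{1/4}))$.

\section{Delay Analysis}\label{sec:analysis}

Let $Q_s$ be the number of tasks at server $s$, and let $X_j$ be the length of I-queue $j$. We write $\av{\cdot}$ for the average over the $M$ schedulers. Put $x=\av{X_j}$, and let $s_i$ be the fraction of servers with at least $i$ tasks. Then $s_1=1-x/r$.

\begin{lemma}\label{lem:basic}
Under every joining rule, $\E[N^{-1}\sum_s\lambda^{-Q_s(t)/2}]\le1/(1-\sqrt\lambda)$ for all $t$. Moreover, the time average of $\E x(t)$ tends to $\Delta$.
\end{lemma}
\begin{IEEEproof}
Each task joins a queue that is stochastically no longer than a uniformly chosen one. Hence $\Phi=N^{-1}\sum_s\lambda^{-Q_s/2}$ has drift at most
\[
(\sqrt\lambda-\lambda)\Phi-(1-\sqrt\lambda)(\Phi-1)=-(1-\sqrt\lambda)^2\Phi+(1-\sqrt\lambda).
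\]
This gives the first claim. The expected number of tasks is therefore bounded, so the time average of $\E s_1$ tends to $\lambda$.
\end{IEEEproof}

Let $\hat W$ be the mean-field waiting time that \cite{WFC} derives for uniform joining. We use it only for comparison.

\begin{proposition}\label{prop:base}
If $\Delta>1$, then $\displaystyle\frac{\lambda^d}{1+(2-\lambda^d)\Delta}\le\hat W\le\frac1{\Delta-1}$.
\end{proposition}
\begin{IEEEproof}
We compute two moments of the I-queue length in Appendix~\ref{app:a}.
\end{IEEEproof}

\subsection{The Lower Bound Below the Threshold}\label{sec:lower}

Both of our lower bounds observe one scheduler over a short window. Fix a system and a length $\tau\le1$. Take $H$ from a sequence along which the lower limit defining $P$ is attained. Draw $t$ uniformly from $[0,H]$ and a scheduler $j$ uniformly, independently of the system. The \emph{window} is $(t,t+\tau]$. Let $\G$ be generated by $t$, $j$, the seed and the history up to $t$. We always choose $H$ last, and we omit errors that vanish as $H\to\infty$.

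By Lemma~\ref{lem:basic},
\begin{equation}\label{eq:mean}
\E X_j(t)=\E X_j(t+\tau)=\Delta .
\end{equation}
The total number of joins differs by at most $N$ from the number of tasks sent to idle servers. So throughout the window, I-queue $j$ receives joins at mean rate $\lambda r(1-P)$.

For each server $s$ that is busy at time $t$, define its \emph{planned join} as follows. It takes place at the $Q_s(t)$-th ring after $t$. Its destination is drawn from the plan held at time $t$, using the random number of that ring. Given $\G$, the planned joins are independent of each other and of the future arrivals. Each falls in the window with probability at most $\tau$.

Call a ring in the window \emph{disturbed} if its server has received a task or a rewrite strictly earlier in the window. At every other ring, the planned and actual joins agree. On average at most $(1+\nu)N\tau$ servers receive a task or a rewrite in the window. After the first such event, a server has at most $\tau$ further rings in the window in expectation. Hence
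\begin{equation}\label{eq:dist}
\E[\text{number of disturbed rings}]\le(1+\nu)N\tau^2 .
\end{equation}

\begin{theorem}\label{thm:lower}
Fix $d$. Consider any sequence of systems and joining rules, with update rates $\nu$, such that $\Delta\to\infty$ and $(1+\nu)\Delta^3/r\to0$. Then
\[
\liminf\Delta W\ \ge\ \liminf\Delta P\ \ge\ 1 .
\]
\end{theorem}

\begin{IEEEproof}
Suppose that $\Delta P\to\theta<1$ along a subsequence. Note that $\lambda\to1$. Fix a grid $0=y_0<\dots<y_n=L$, and put $\tau=L\Delta^2/r$, which tends to $0$. Let $I_i$ be the last $y_i\Delta^2/r$ time units of the window. Let $A_i$ and $B_i$ count the arrivals and the planned joins at scheduler $j$ during $I_i$.

First, we compare the I-queue with these counts. Let $D$ be the number of delete requests at $j$ in the window, plus the number of planned or actual joins to $j$ at disturbed rings. An idle server receives misses at rate at most $d$. So by \eqref{eq:dist},
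\[
\E D\le d\Delta\tau+2(1+\nu)r\tau^2=o(\Delta).
\]
The I-queue has nonnegative length at the start of $I_i$, and each arrival removes at most one server. Therefore
\begin{equation}\label{eq:path}
X_j(t+\tau)+D\ \ge\ \max_i\,(B_i-A_i).
\end{equation}

Second, write $(B_i-A_i)/\Delta=\eta_i+\xi_i$, where $\eta_i$ is the conditional mean given $\G$. The mean rate of joins gives
\[
\E\eta_i=-\lambda\Delta P\,y_i+o(1)\to-\theta y_i .
\]
By \eqref{eq:mean} and \eqref{eq:path}, $\E\eta_i^+\le1+o(1)$. Thus $\E|\eta_i|$ is bounded, and
\[
\E[B_i\mid\G]/\Delta^2=\lambda y_i+\eta_i/\Delta\to y_i\quad\text{in }L^1 .
\]
For $i\le l$, the conditional covariance of $B_i$ and $B_l$ lies between $(1-\tau)\E[B_i\mid\G]$ and $\E[B_i\mid\G]$. Adding the independent Poisson arrivals, we see that the conditional covariance of $\xi_i$ and $\xi_l$ tends to $2y_i$ in $L^1$.

Third, let $\zeta$ be a Brownian motion with $\operatorname{Var}\zeta(y)=2y$, independent of $\G$. Each server contributes at most $1/\Delta$ to each coordinate of $\xi$. By the Lindeberg theorem, the conditional law of $\xi$ converges in probability to the law of $(\zeta(y_i))_i$. The conditional second moments converge too, so the Wasserstein-1 distance between these laws tends to $0$ in probability. This distance is bounded in $L^2$, so its mean tends to $0$.

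The maximum is a Lipschitz and convex function. Hence \eqref{eq:mean}, \eqref{eq:path} and Jensen's inequality give
\[
1+o(1)\ \ge\ \E\max_i\,(\zeta(y_i)+\eta_i)\ \ge\ \E\max_i\,(\zeta(y_i)+\E\eta_i).
\]
So $\E\max_i(\zeta(y_i)-\theta y_i)\le1$ for every grid. Refining and extending the grid yields $\E\sup_{y\ge0}(\zeta(y)-\theta y)\le1$. This supremum is exponential with mean $1/\theta>1$, or infinite if $\theta=0$. We have a contradiction.
\end{IEEEproof}

\subsection{The Waiting Time Under JIQ-Return}\label{sec:upper}

\begin{theorem}\label{thm:upper}
For each $d$ there are positive constants $\kappa,\Gamma_0,c_1,C_1$ such that the following holds. If $\lambda\ge1/2$ and $\Gamma\ge\Gamma_0$, then JIQ-Return satisfies
\[
\limsup_{N\to\infty}W\le\frac{C_1}{\Delta}\,e^{-c_1\Gamma},
\]
where $r$ and $\lambda$ are fixed in the limit.
\end{theorem}

The proof uses one more small constant, $\beta$. We choose $\beta$ small given $d$, then $\kappa$ small given $\beta$, and then $\Gamma_0$ large. Constants $c,C$ depend only on $d$, while $c',C'$ may also depend on $\beta$ and $\kappa$. Since $\Gamma\le\Delta\le r$, both $\Delta$ and $r$ are large. Here and in Appendices~\ref{app:b} and~\ref{app:c}, $o(1)$ refers to $N\to\infty$.

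Under JIQ-Return, the queue lengths, I-queues and reservations form a Markov chain with bounded rates. From any state it can reach the state in which all servers belong to the first I-queue. With the drift bound in Lemma~\ref{lem:basic}, this gives a unique stationary law, which obeys the moment bound of that lemma. We take expectations under this law. The generator $\A$ satisfies $\E\A f=0$ for every $f$ that is polynomially bounded in the queue lengths.

Let $Y_j$ be the number of servers reserved for scheduler $j$. Unless it receives another task, such a server returns with probability $T$. We therefore track
\[
Z_j=X_j+TY_j ,
\]
which plays the role of an inventory position. Put
\[
e_j=\ind{X_j=0},\quad a=\lambda\av{e_j},\quad z=\av{Z_j},\quad u_j=Z_j-z,\quad S=\av{Z_j^2}.
\]
Misses occur at total rate $aN$. Also $x\le z\le\sqrt S$ and $z\le x+\av{Y_j}\le r$.

Each transition changes at most one $Z_j$, in one of the following ways.
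\begin{itemize}
\item An arrival finds $X_j\ge1$, at rate $\lambda r$. The jump is $-1+T$ with probability $\pi(X_j)$, and $-1$ otherwise.
\item A uniform join occurs, at a rate $\rho\le r$ that is the same for all $j$. The jump is $+1$.
\item A reserved server returns, at rate $Y_j$. The jump is $1-T$.
\item A reservation times out, at rate $(1/T-1)Y_j$. The jump is $-T$.
\item A miss takes an idle server, at rate $\gamma X_j$. The jump is $-1$.
\item A miss takes a reserved server, at rate $\gamma'Y_j$. The jump is $-T$.
\end{itemize}
Here $\gamma,\gamma'\in[0,da]$ depend on the state but not on $j$. Returns and timeouts cancel in the mean. So the drift $m_j$ of $Z_j$ and its rate $q_j$ of squared jumps satisfy
\begin{align}
m_j&=\rho-\lambda r+\lambda r(1-T)e_j+\lambda rT\pi(X_j)-\gamma X_j-\gamma'TY_j,\label{eq:m}\\
q_j&\le2r+Y_j+daX_j.\label{eq:q}
\end{align}

We also need to know that reservations are few. Put
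\[
K=8rT,\qquad \hat Y_j=Y_j\ind{Y_j>K},\qquad \Xi=\av{\hat Y_j^2},
\]
and note that $TK=8\kappa^2\Delta$. By comparison with an $M/M/\infty$ queue, $Y_j$ and $\sum_jY_j$ are dominated by Poisson variables with means $rT$ and $NT$. For $y>K$ we have $y^2\le3e^{y/2}\le3e^{y-4rT}$. Also $rT=\kappa\sqrt{r\Delta}\ge\kappa\max(\sqrt r,\Gamma)$. It follows that
\begin{equation}\label{eq:Y}
\E\,\Xi\le3e^{-2rT}\le3e^{-\kappa\sqrt r-\kappa\Gamma},\qquad
\Pr(\av{Y_j}>K)+\E\big[((\av{Y_j}-K)^+)^2\big]=o(1).
\end{equation}

Let $w=N^{-1}\sum_s(Q_s-1)^+$, so that $W=\E w/\lambda$ by Little's law. The key quantity is $\E[aS]$. It is large when some I-queues are empty while others are long. The first lemma below says that it controls the delay. The second says that the bit makes it small.

\begin{lemma}\label{lem:delay}
$\Delta^2\,\E w\le6\,\E[aS]+o(1)$, and $\Delta^2\,\E a\le(12+d^2)\,\E[aS]+o(1)$.
\end{lemma}

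\begin{lemma}\label{lem:balance}
$\E[aS]\le C\beta^2\Delta^2\,\E a+C'\Delta e^{-c'\Gamma}+o(1)$.
\end{lemma}

These lemmas are proved in Appendices~\ref{app:b} and~\ref{app:c}.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:upper}]
Insert the second bound of Lemma~\ref{lem:delay} into Lemma~\ref{lem:balance}, and take $\beta$ so small that $C\beta^2(12+d^2)\le1/2$. Since $\E[aS]$ is finite, we obtain $\E[aS]\le2C'\Delta e^{-c'\Gamma}+o(1)$. The first bound of Lemma~\ref{lem:delay} and $W\le2\E w$ complete the proof.
\end{IEEEproof}

\begin{corollary}
Let $W^*$ be the infimum of $\limsup_{N\to\infty}W$ over piggyback rules, which may depend on $N$, $r$ and $\lambda$. Fix $d$, and let $\Delta\to\infty$ with $\lambda\ge1/2$. If $\Delta^3/r\to0$, then $\liminf W^*/\hat W\ge1$. If $\Delta^3/r\to\infty$, then $W^*/\hat W\to0$.
\end{corollary}
\begin{IEEEproof}
Combine Proposition~\ref{prop:base} with Theorem~\ref{thm:lower}, which places no condition on $N$, and with Theorem~\ref{thm:upper}.
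\end{IEEEproof}

\subsection{The Lower Bound Above the Threshold}

\begin{theorem}\label{thm:exp}
There is an absolute constant $C_2$ such that, if $\lambda\ge1/2$ and $\Gamma\ge1$, every sequence of return-or-random rules satisfies
\[
\liminf_{N\to\infty}W\ge\frac{4^{-d}}{8\Delta}\,e^{-C_2\Gamma},
\]
where $r$ and $\lambda$ are fixed in the limit.
\end{theorem}

\begin{IEEEproof}
We use the window of Section~\ref{sec:lower} with $\tau=\frac18\sqrt{\Delta/r}$. Let $n=\lambda r\tau$ be the mean number of arrivals at $j$ in the window. Then
\[
\Delta\ge1,\qquad\tau\le1/8,\qquad r\tau^2=\Delta/64,\qquad n\le\Delta^2\le16\,n\Gamma .
\]
At scheduler $j$ during the window, let $A$ count the arrivals, $F$ the misses, $B$ the planned joins, and $U$ the actual joins at disturbed rings. Then
\begin{equation}\label{eq:F}
F\ge A-X_j(t)-B-U .
\end{equation}
We claim that $\E F\ge\frac\Delta8e^{-C_2\Gamma}$. In proving this we may assume $\E F\le\Delta$.

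First, we bound $U$. For $\ell\ge0$, let $\Pr_\ell$ be the conditional law given $\G$ when the arrival rate at $j$ during the window is raised to $(n+\ell\Delta)/\tau$. The rule itself is unchanged. A join counted by $U$ follows a plan written by a task that arrived in the window. In expectation, such a task produces at most $\tau$ joins to $j$ if it came from $j$, and at most $\tau/M$ otherwise. Hence
\begin{equation}\label{eq:U}
\E_\ell U\le\tau(2n+\ell\Delta)\le(1+\ell/8)\Delta .
\end{equation}

Second, put $\eta=X_j(t)+\E[B\mid\G]-n$. The expected number of actual joins is at most $n$. So \eqref{eq:mean} and \eqref{eq:dist}, with $\nu=1$, give $\E\eta\le2\Delta$. By \eqref{eq:F} and \eqref{eq:U} with $\ell=0$, we have $\E\eta^-\le\E[F+U]\le2\Delta$. Thus $\E\eta^+\le4\Delta$, and the event $\{\eta\le8\Delta\}$ has probability at least $1/2$.

Third, work on this event and take $\ell=1000$. Raising the arrival rate does not affect $B$. So under $\Pr_\ell$, the variable $A-X_j(t)-B$ has mean at least $992\Delta$ and variance at most $2n+1008\Delta\le1010\Delta^2$. By Chebyshev's inequality, it exceeds $800\Delta$ with probability at least $0.9$. By \eqref{eq:U}, $U\le630\Delta$ with probability at least $0.8$. Hence $\Pr_\ell(F\ge\Delta)\ge1/2$.

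The likelihood ratio of $\Pr_\ell$ to $\Pr_0$ has second moment $e^{\ell^2\Delta^2/n}\le e^{16\ell^2\Gamma}$ under $\Pr_0$. The Cauchy--Schwarz inequality gives $\Pr_0(F\ge\Delta)\ge\frac14e^{-16\ell^2\Gamma}$. This proves the claim with $C_2=16\ell^2$. The fraction of tasks that miss is therefore $\E F/n\ge e^{-C_2\Gamma}/(8\Delta)$.

Finally, a miss waits with probability $s_1^d$. The number of busy servers rises at rate at least $\lambda N(1-s_1)$ and falls at rate at most $Ns_1$. It therefore dominates a birth--death chain whose stationary law is binomial with parameters $N$ and $\lambda/(1+\lambda)\ge1/3$. So the long-run fraction of time with $s_1<1/4$ vanishes as $N\to\infty$, uniformly over rules. We conclude that $W\ge P\ge4^{-d}\,\E F/n-o(1)$.
\end{IEEEproof}

\section{Conclusions}\label{sec:concl}

For $\Delta\to\infty$ and $\lambda\ge1/2$, we located the point at which piggybacked information starts to help idle servers choose a scheduler. When $\Delta\ll r^{1/3}$, it cannot improve even the leading constant of the mean-field waiting time in \cite{WFC}. When $\Delta\gg r^{1/3}$, one bit per task gains a factor $e^{\Theta(\sqrt{\Delta^3/r})}$.

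Our constants are not optimized and we ran no simulations, so we make no claim about small values such as $r=10$. We have not determined the optimum for bounded $\Delta$ or in the critical range $\Delta\asymp r^{1/3}$. Above the threshold, our lower bound covers only return-or-random rules. Rules that direct a server to a third scheduler might achieve a larger exponent.

\appendices

\section{Proof of Proposition~\ref{prop:base}}\label{app:a}

Put $\chi=(1-\lambda^d)/(1-\lambda)$. The stationary distribution in \cite[Theorems~2 and~3]{WFC} says that the fractions $p_i$ of I-queues of length $i$ satisfy
\begin{equation}\label{eq:rec}
(r+i\chi p_0)\,p_i=r(1-\lambda^dp_0)\,p_{i-1},\qquad i\ge1,
\end{equation}
with $\sum_ip_i=1$.\footnote{The equation for $p_0$ displayed in Theorem~3 of the arXiv text we used repeats the one for $d=1$. We use the normalization of the distribution stated in that theorem.} By \cite[Table~I]{WFC}, $\hat W=p_0\sum_{i\ge1}\hat s_i^{\,d}$, where $\hat s_1=\lambda$ and $\hat s_i\le p_0^{i-1}$. Thus $\lambda^dp_0\le\hat W\le p_0/(1-p_0)$.

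Summing \eqref{eq:rec} gives $\sum_iip_i=\Delta$. Multiplying by $i$ before summing gives
\[
1/p_0=\lambda^d(1+\Delta)+(1-\lambda^d)\,\sigma/\Delta,\qquad\text{where }\sigma=\textstyle\sum_ii^2p_i .
\]
The ratios $p_i/p_{i-1}$ decrease, so the tails $t_i=\sum_{l\ge i}p_l$ satisfy $t_{i+l}\le t_it_l$. Summing over $i\ge1$ and $l\ge0$ gives $(\sigma+\Delta)/2\le\Delta(1+\Delta)$. Hence $\Delta^2\le\sigma\le2\Delta^2+\Delta$. Therefore $\Delta\le1/p_0\le1+(2-\lambda^d)\Delta$, and the proposition follows.

\section{Proof of Lemma~\ref{lem:delay}}\label{app:b}

In this appendix and the next, $\Cov(f,h)=\av{f_jh_j}-\av{f_j}\av{h_j}$ denotes the covariance across schedulers in a given state.

Let $\mu=s_1+w$ be the number of tasks per server. Then
\begin{equation}\label{eq:drifts}
\A\mu=\frac{x-\Delta}{r},\qquad\A w=as_1^d-s_2,\qquad\A x=\Delta-x+r(as_1^d-s_2).
\end{equation}
In particular, $\E x=\Delta$. We apply $\E\A f=0$ to four functions.

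\emph{1) The function $\mu^2$.} This gives $\E[\mu(x-\Delta)]=o(1)$. Since $w=\mu-1+x/r$ and $\E[x(x-\Delta)]\ge0$, we obtain
\begin{equation}\label{eq:b1}
\Delta\,\E w\le\E[wx]+o(1).
\end{equation}

\emph{2) The function $x^3$.} This gives $\E[x^2\A x]=o(1)$. We have $\E[x^2(\Delta-x)]=\E[(x^2-\Delta^2)(\Delta-x)]\le0$. Therefore
\[
\E[s_2x^2]\le\E[ax^2]+o(1)\le\E[aS]+o(1).
\]

\emph{3) The function $N^{-1}\sum_s(R_s^3-R_s)$, where $R_s=(Q_s-1)^+$.} An arrival at $s$ raises the summand by $3R_s(R_s+1)$, and a ring lowers it by $3R_s(R_s-1)$. Only misses reach busy servers, and a miss joins a queue stochastically no longer than a uniform one. With $w_2=N^{-1}\sum_sR_s^2$, the drift is thus at most $3a(w_2+w)-3(w_2-w)$. So $\E[(1-a)w_2]\le2\E w$. Since $w^2\le s_2w_2$, the Cauchy--Schwarz inequality and the previous step give
\begin{equation}\label{eq:b2}
\E[(1-a)wx]\le\sqrt{2\,\E w\;\E[s_2x^2]}\le\frac\Delta4\E w+\frac2\Delta\E[aS]+o(1).
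\end{equation}

\emph{4) The function $wV$, where $V=\av{u_j^2}\le S$.} We have $\A V\le2\Cov(m,Z)+\av{q_j}$, and $\av{q_j}\le(3+d)r$. Write $\bar y=T\av{Y_j}$. For the terms of \eqref{eq:m},
\begin{align*}
\lambda\Cov(e,Z)&\le\bar y-ax, & \Cov(\pi(X),Z)&\le\Delta+\bar y,\\
-\Cov(X,Z)&\le x\bar y\le r\bar y, & -T\Cov(Y,Z)&\le z\bar y\le r\bar y .
\end{align*}
Hence, for small $\kappa$ and large $\Delta$,
\[
\A V/r\le-ax+C(1+T\Delta+\bar y)\le-ax+\Delta/4+C(\av{Y_j}-K)^+ .
\]
By Lemma~\ref{lem:basic}, $\E w^2$ is bounded uniformly in $N$. So \eqref{eq:Y} gives $\E[w(\av{Y_j}-K)^+]=o(1)$.

The only transitions that change both $w$ and $V$ are misses sent to reserved servers. They have total rate at most $N$, raise $w$ by $1/N$, and raise $V$ by at most $(2z+1)/M$. Thus $\A(wV)\le w\A V+aS+3r/M$, and
\begin{equation}\label{eq:b3}
\E[awx]\le\frac\Delta4\E w+\frac1r\E[aS]+o(1).
\end{equation}

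Combining \eqref{eq:b1}--\eqref{eq:b3} with $r\ge\Delta$ gives $\frac\Delta2\E w\le\frac3\Delta\E[aS]+o(1)$. This is the first bound.

For the second bound, \eqref{eq:drifts} gives $\E[as_1^d]=\E s_2\le\E w$. Also $1-s_1^d\le dx/r\le\frac12+d^2S/(2r^2)$. Hence $\E a\le2\E w+d^2\E[aS]/r^2$, and the second bound follows from the first.

\section{Proof of Lemma~\ref{lem:balance}}\label{app:c}

We use a potential that is almost flat for I-queues near the average and cubic for those far from it. The width of the flat part grows with $x$. Put
\[
k=\kappa^2\Gamma,\qquad b=b(x)=\beta\sqrt{\Delta^2+((x-\Delta)^+)^2},\qquad\hat z=\Delta+z .
\]
By our choice of constants,
\[
1\le k\le\kappa^2r,\qquad \max(k+1,TK)\le\beta\Delta\le b\le\beta\hat z,\qquad\hat z\le2r .
\]
Call a state \emph{typical} if $\av{Y_j}\le K$. In a typical state $\hat z\le2(\Delta+x)$, and so $b\ge\beta\hat z/6$.

Let $\Ng$ denote any nonnegative random variable with $\E\Ng\le C'e^{-\kappa\Gamma}+o(1)$. By \eqref{eq:Y}, this covers $C'(\Xi+\ind{\text{atypical}})$ multiplied by any fixed power of $r$.

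Define
\[
g(u)=u|u|\min(1,|u|/b)^k,\qquad G(u,b)=\frac{b^3}3+\int_b^{|u|}g(v)\,dv,\qquad\mathcal L=\av{G(u_j,b)}.
\]
Write $g_j=g(u_j)$, $\bar g=\av{g_j}$ and $\Psi=\av{|g_j|\ind{|u_j|\ge b/2}}$. The function $g$ is odd and increasing, and $|g(u)-u|u||\le b^2$. Also $-z^2\le g_j\le Z_j^2$ and $\av{|g_j|}\le\Psi+b^22^{-k}$.

\subsection{Two Deterministic Inequalities}

\begin{lemma}\label{lem:det}
In every state:
\begin{enumerate}
\item[(a)] $\bar g\ge-z^2/2-b^2$ and $\bar g+z^2\ge S/4-b^2$;
\item[(b)] $\Cov(\pi(Z),g)\le-b^2\Delta\Psi/(512\,\hat z^3)$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
(a) Let $\alpha=\av{u_j^-}=\av{u_j^+}$ and $V_+=\av{(u_j^+)^2}\ge\alpha^2$. Since $u_j\ge-z$, we have $\av{(u_j^-)^2}\le z\alpha\le(z^2+V_+)/2$. So $\bar g\ge(V_+-z^2)/2-b^2$. Both claims follow, because $S\le2z^2+V_+$.

(b) We have
\[
-\Cov(\pi(Z),g)=M^{-2}\sum_{i,j:\,u_i<u_j}(g_j-g_i)(\pi(Z_i)-\pi(Z_j)),
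\]
and every term is nonnegative. On $[0,z+b/2]$ we have $|\pi'|\ge\Delta/(4\hat z^2)$. So if $[u_i,u_j]$ contains $[b/4,b/2]$ or $[-b/2,-b/4]$, then $\pi(Z_i)-\pi(Z_j)\ge\varpi$, where $\varpi=b\Delta/(16\hat z^2)$.

Consider first a $j$ with $u_j\ge b/2$. By Markov's inequality, a fraction at least $b/(5\hat z)$ of the indices $i$ have $u_i\le b/4$. For these, $g_j-g_i\ge g_j/2$. Hence
\[
-\Cov(\pi(Z),g)\ge\frac{\varpi b}{10\hat z}\,\av{g_j\ind{u_j\ge b/2}} .
\]

Consider next an $i$ with $u_i\le-b/2$. If $u_j\ge-b/4$, then
\[
g_j-g_i\ge|g_i|/2+g_j^+\ge\tfrac12|g_i|\,(1+g_j^+/\hat z^2).
\]
We claim that $f=\av{\ind{u_j\ge-b/4}(1+g_j^+/\hat z^2)}$ is at least $b/(8\hat z)$. This is clear if at least half of the indices have $u_j\ge-b/4$. Otherwise $\alpha\ge b/8$. Since $u\le\hat z(1+g(u)/\hat z^2)$ for $u\ge0$, we have $\alpha\le\hat zf$, and the claim follows. Hence
\[
-\Cov(\pi(Z),g)\ge\frac{\varpi b}{16\hat z}\,\av{|g_i|\ind{u_i\le-b/2}} .
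\]
Averaging the two bounds proves (b).
\end{IEEEproof}

\subsection{The Drift of the Potential}

The function $G(u,b(x))$ is piecewise smooth with a locally Lipschitz gradient. We have $\partial_uG=g$ and $0\le\partial_u^2G\le(k+2)|u|\min(1,|u|/b)^k$. Moreover,
\[
\partial_bG=\frac{k\,b^2}{k+3}\big(1-(|u|/b)^{k+3}\big)^+\in[0,b^2].
\]
The second derivatives that involve $x$ are bounded uniformly in $u$ and $N$.

A transition that moves $Z_j$ by $\delta$ moves $z$ by $\delta/M$, and moves $x$ by at most $2|\delta|/M$. We expand $\mathcal L$ by Taylor's formula.
\begin{itemize}
\item The first-order terms in the $u_i$ sum to $\Cov(m,g)$.
\item The first-order term in $x$ is $\av{\partial_bG}\,b'(x)\,\A x$. It vanishes for $x\le\Delta$. By \eqref{eq:drifts}, it is at most $rab^2$ otherwise.
\item The second-order term in $u_j$ itself contributes at most $Ck\av{q_j\omega_j}$, where
\[
\omega_j=(|u_j|+1)\min\big(1,(|u_j|+1)/b\big)^k .
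\]
Here $b$ changes by at most $1$ in a transition, which costs a constant factor because $k+1\le b$.
\item All other second-order terms are $O(\delta^2/M^2)$ per transition for fixed $r$, since $\av{|u_i|}\le2z\le2r$. By \eqref{eq:q} they total $O(1/M)$.
\end{itemize}
Using \eqref{eq:m} and \eqref{eq:q}, we obtain $\A\mathcal L\le J_1+J_2+\Ng$, where
\begin{align*}
J_1&=\lambda r(1-T)\Cov(e,g)-\gamma\Cov(X,g)-\gamma'T\Cov(Y,g)+Cka\av{X_j\omega_j}+rab^2,\\
J_2&=\lambda rT\Cov(\pi(Z),g)+\lambda rT\Cov(\pi(X)-\pi(Z),g)+Ckr\av{\omega_j}+Ck\av{\hat Y_j\omega_j}.
\end{align*}
In $J_2$ we used $Y_j\le8r+\hat Y_j$. The sum $J_1$ collects the effects of misses. The sum $J_2$ sets the feedback against the noise.

\subsection{The Effect of Misses}

For all $Z\ge0$ we have $(Z-z)|Z-z|\le-z^2+2zZ+Z^2\le-z^2+S/8+9Z^2$. If $X_j=0$, then $Z_j^2=(TY_j)^2\le b^2+\hat Y_j^2$. For such $j$, Lemma~\ref{lem:det}(a) gives $g_j-\bar g\le-S/8+11b^2+9\hat Y_j^2$. Since $T\le1/2$,
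\[
\lambda r(1-T)\Cov(e,g)\le ra(-S/16+11b^2)+\Ng .
\]

For the delete requests, put $h_j=g_j-g(X_j-z)$. Then $0\le h_j\le2b^2+2TY_j(Z_j+z)$, so $\av{h_j}\le2b^2+4\sqrt{S(b^2+\Xi)}$. Since $g$ is increasing, $\Cov(X,g(X-z))\ge0$. Therefore
\[
-\gamma\Cov(X,g)\le\gamma x\av{h_j}\le ra(S/100+Cb^2)+\Ng .
\]

Next, $\bar g-g_j\le S+z^2\le2S$ gives $-\gamma'T\Cov(Y,g)\le2d\kappa\,raS$. Finally, $\av{X_j\omega_j}\le S+\sqrt S$ gives $Cka\av{X_j\omega_j}\le C\kappa^2ra(S+b^2)$.

We add these bounds and use $b^2\le\beta^2(\Delta^2+S)$. For small $\beta$ and $\kappa$,
\begin{equation}\label{eq:J1}
J_1\le ra\,(-S/64+C\beta^2\Delta^2)+\Ng .
\end{equation}

\subsection{The Feedback and the Noise}

By Lemma~\ref{lem:det}(b) and $T\Delta=\kappa\Gamma$, the first term of $J_2$ is at most $-\Pi$, where
\[
\Pi=\frac{\kappa\Gamma r\,b^2}{1024\,\hat z^3}\,\Psi .
\]
In every state, $\Pi\ge3r^{-3}\Psi$ once $\Gamma_0$ is large. In a typical state, $\Pi\ge c\beta^2\kappa\Gamma r\Psi/\hat z$. We show that each of the other three terms of $J_2$ is at most $\Pi/3+Cr\Gamma b2^{-k}+\Ng$.

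\emph{1) The second term.} It equals $\lambda rT\av{\epsilon_j(g_j-\bar g)}$, where
\[
\epsilon_j=\pi(X_j)-\pi(Z_j)=\frac{\Delta\,TY_j}{(\Delta+X_j)(\Delta+Z_j)}\in[0,1].
\]
In every state,
\[
\epsilon_j(g_j-\bar g)\le\epsilon_jZ_j^2+z^2\le\Delta Y_j(1+Y_j)+r^2 .
\]
So the atypical states and the indices with $Y_j>K$ contribute $\Ng$.

Now take a typical state and an index with $Y_j\le K$. If $z>\Delta$ and $Z_j<z/4$, then $b\le2\beta z$ and $g_j\le-9z^2/16$. In that case $g_j\le\bar g$ by Lemma~\ref{lem:det}(a), provided $\beta\le1/8$. In all other cases $\Delta+Z_j\ge\hat z/4$, so $\epsilon_j\le32\kappa^2\Delta/\hat z$. These indices therefore contribute at most
\[
64\,\kappa^3\Gamma r\,(\Psi+b^22^{-k})/\hat z\le\Pi/3+Cr\Gamma b2^{-k},
\]
for $\kappa$ small given $\beta$.

\emph{2) The third term.} Since $\av{\omega_j}\le2r+1$, the atypical states contribute $\Ng$. We have $(1+2/b)^{k+1}\le e^2$. So $\omega_j\le C|g_j|/b$ if $|u_j|\ge b/2$, and $\omega_j\le Cb2^{-k}$ otherwise. In a typical state the term is thus at most
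\[
C\kappa^2\Gamma r\Psi/(\beta\hat z)+Cr\Gamma b2^{-k}.
\]
The first summand is at most $\Pi/3$ when $\kappa/\beta^3$ is small enough.

\emph{3) The fourth term.} We have $\omega_j\le|u_j|+1\le2b+|g_j|^{1/2}\ind{|u_j|\ge b}$. So the term is at most
\[
Ck\big(2b\,\Xi+\sqrt{\Xi\Psi}\big)\le r^{-3}\Psi+\Ng\le\Pi/3+\Ng .
\]

Altogether,
\begin{equation}\label{eq:J2}
J_2\le Cr\Gamma b\,2^{-k}+\Ng .
\end{equation}
We now use $\E\A\mathcal L=0$, the bounds \eqref{eq:J1} and \eqref{eq:J2}, and $\E b\le\beta(\Delta+\E x)\le2\Delta$. They give
\[
\E[aS]\le C\beta^2\Delta^2\,\E a+C\Delta\Gamma\,2^{-\kappa^2\Gamma}+C'e^{-\kappa\Gamma}+o(1).
\]
This proves Lemma~\ref{lem:balance} with $c'=\kappa^2/2$.

\begin{thebibliography}{99}
\bibitem{Lu11} Y.~Lu, Q.~Xie, G.~Kliot, A.~Geller, J.~R. Larus and A.~Greenberg, ``Join-Idle-Queue: A novel load balancing algorithm for dynamically scalable web services,'' \emph{Performance Evaluation}, vol.~68, no.~11, pp.~1056--1071, 2011.
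\bibitem{WFC} C.~Wang, C.~Feng and J.~Cheng, ``Distributed Join-the-Idle-Queue for low latency cloud services,'' arXiv:1709.10119, 2017.
\bibitem{BBL} M.~van der Boor, S.~Borst and J.~van Leeuwaarden, ``Load balancing in large-scale systems with multiple dispatchers,'' arXiv:1706.01059, 2017.
\bibitem{Mit16} M.~Mitzenmacher, ``Analyzing distributed Join-Idle-Queue: A fluid limit approach,'' arXiv:1606.01833, 2016.
\bibitem{Sto17} A.~L. Stolyar, ``Pull-based load distribution among heterogeneous parallel servers: The case of multiple routers,'' \emph{Queueing Systems}, vol.~85, 2017.
\bibitem{GTZ} D.~Gamarnik, J.~N. Tsitsiklis and M.~Zubeldia, ``A lower bound on the queueing delay in resource constrained load balancing,'' arXiv:1807.02882, 2018.
\bibitem{Mit00} M.~Mitzenmacher, ``How useful is old information?'' \emph{IEEE Trans. Parallel and Distributed Systems}, vol.~11, no.~1, 2000.
\bibitem{LSQ} S.~Vargaftik, I.~Keslassy and A.~Orda, ``LSQ: Load balancing in large-scale heterogeneous systems with multiple dispatchers,'' \emph{IEEE/ACM Trans. Networking}, vol.~28, 2020.
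\bibitem{HW} S.~Halfin and W.~Whitt, ``Heavy-traffic limits for queues with many exponential servers,'' \emph{Operations Research}, vol.~29, no.~3, 1981.
\bibitem{Rol} T.~Rolski, ``Queues with non-stationary input stream: Ross's conjecture,'' \emph{Advances in Applied Probability}, vol.~13, 1981.
\bibitem{ES} A.~Eryilmaz and R.~Srikant, ``Asymptotically tight steady-state queue length bounds implied by drift conditions,'' \emph{Queueing Systems}, vol.~72, 2012.
\bibitem{PTW} Y.~Peres, K.~Talwar and U.~Wieder, ``Graphical balanced allocations and the $(1+\beta)$-choice process,'' \emph{Random Structures \& Algorithms}, vol.~47, no.~4, 2015.
\end{thebibliography}

\end{document}
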